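# Forward Loss Correction without Knowing the Noise: an Algebraic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward correction trains a classifier through the matrix $T$ of label flip probabilities. Patrini et al. proved that it returns the clean posterior when $T$ is known, non-singular and independent of the input. We remove all three conditions when the clean posterior is a non-degenerate softmax network whose logits are computed without logarithms. This includes ReLU networks, LSTMs and transformers of any size on continuous inputs. Minimizing the corrected loss jointly over the network and a semi-algebraic matrix $T(x)$ recovers both, up to the names of the classes, provided the rows of the true matrix are distinct. No anchor points, clean labels or repeated labels are used. A penalized version converges at a polynomial rate. For ReLU networks and non-singular polynomial noise its squared error is $O(\log n/n)$. This follows from a linear regret transfer bound whose dependence on the number of linear pieces is optimal.

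## 1. Introduction

Cheap labels contain mistakes, and whoever collects them seldom knows how often one class is taken for another. The rates may vary from one example to the next. The annotation may even have fewer values than there are classes.

Two lines of research address parts of this problem. The first is *loss correction*. The forward procedure of Patrini, Rozza, Menon, Nock and Qu [15] multiplies the softmax output by $T^\top$ before evaluating a proper loss. By their Theorem 2, the corrected loss on noisy data and the original loss on clean data have the same minimizer. The theorem applies to any network that can represent the clean posterior, but $T$ must be known, constant and non-singular. The authors leave instance-dependent noise as an open question.

The second line is *identification of the noise*. For an unrestricted posterior this is impossible, since the noisy labels might as well be clean. Existing solutions assume examples whose class is certain, posteriors that reach the boundary of the simplex, several labels per example, or logits that are linear in given features.

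We show that the architecture itself can supply the missing information. Noise turns the exponentials in a softmax into sums of exponentials. To imitate such a sum, the network would have to compute its logarithm, and standard layers cannot do so exactly. Our contributions are as follows.

- We prove that forward correction with a *learned, instance-dependent* matrix recovers the clean posterior and the noise (Theorem 1). For full-rank noise the condition we give is necessary and sufficient: no difference of two logits is locally constant.
- We replace non-singularity by distinctness of the rows, for any features that are nowhere locally constant and almost every last layer. One noisy bit per example can thus identify any number of classes.
- For ReLU networks with at most $K$ pieces on each line, we bound the squared estimation error by $O(K^4)$ times the excess corrected risk (Theorem 2). The exponent $4$ is optimal.
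- We give finite-sample rates for an estimator that knows neither the noise nor the size of the true network (Theorem 3).

## 2. Related work

*Corrected losses.* Unbiased corrections appear in [13, 15, 20], and regret transfer bounds for a known invertible matrix in [23]. Learning a noise layer together with the network was proposed in [19, 8]. We analyze this existing objective.

*Noise rate estimation.* Theorem 3 of [15] estimates $T$ from anchor points, whose class is certain. Later methods use total variation regularization [25] or selective classification [5], the latter with finite-sample guarantees. Volume minimization [11] weakens the anchor assumption to sufficient scattering, which still forces the posteriors to approach the boundary of the simplex. A softmax with bounded logits satisfies neither condition exactly. Other results use several noisy labels of the same or neighboring examples [12, 26]. The impossibility in the unrestricted case is studied in [2], and a structured instance-dependent model in [22].

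*Identification through the link.* The idea that a non-linear link identifies flip rates is known for binary regression [9, 7]. The closest result to ours is that of Zhang, Tian and Li [24]. They identify a constant invertible matrix in a multi-class exponential tilting model, where the logits are linear in a given basis. Mixtures of experts with affine softmax gates [10, 14] are closely related. In our setting the features are unknown, and the competing network may have any depth and width. The matrix may also be singular and depend on $x$. Table 1 compares the assumptions.

*Algebraic tools.* For circuits without error functions, Lemma 1 is a case of the structure theorem of Risch [16]. We prove it with the differential forms of Ax [1] and Rosenlicht [18], adding a step to cover GELU. Factoring exponential sums as polynomials, as in Lemma 2, goes back to Ritt [17].

| result | matrix | condition on the matrix | clean posterior |
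|---|---|---|---|
| [15, Thm. 2] | known, constant | non-singular | representable by the model |
| [15, Thm. 3], [11] | unknown, constant | non-singular | anchors, or scattered |
| [24] | unknown, constant | non-singular | logits linear in given features |
| Theorem 1 | unknown, varies with $x$ | distinct rows | non-resonant log-free network |

*Table 1: Conditions under which the clean posterior is recovered.*

## 3. Preliminaries

There are $c\ge2$ clean classes and $m\ge2$ observable labels. The input $x$ has support $\mathcal X\subseteq\mathbb R^d$, and a *ball* is an open ball contained in $\mathcal X$. Norms are Euclidean for vectors and spectral for matrices. The letter $\Pi$ denotes a $c\times c$ permutation matrix.

A function is *semi-algebraic* if its graph is described by finitely many polynomial equations and inequalities. A function is *log-free* if it is computed by a finite circuit whose gates are semi-algebraic functions, $u\mapsto e^u$, and $u\mapsto\int_0^ue^{-v^2}dv$.

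Log-free circuits include dense, convolutional, residual, pooling and normalization layers. They also include ReLU, ELU, sigmoid, tanh, SiLU and GELU activations, LSTM cells and softmax attention.

A *model* is a pair $(h,T)$ of continuous maps on $\mathcal X$, where $h:\mathcal X\to\mathbb R^c$ is log-free and $T(x)$ is a row-stochastic $c\times m$ matrix with semi-algebraic entries. For example, $T$ may be constant, or the row-normalized positive output of a second ReLU network. We write
$$p=\operatorname{softmax}(h),\qquad q=T^\top p .$$

We use two standard facts.

**(F1)** *Every ball contains a ball on which all gates of a given circuit are analytic. On any segment of the smaller ball, each semi-algebraic gate is algebraic over the field generated over $\mathbb R$ by its inputs.*

To see this, recall that the domain of a semi-algebraic function $g$ splits into finitely many semi-algebraic analytic submanifolds on which $g$ is analytic [4]. If its input $u$ is analytic, the polynomials defining these pieces have constant signs at $u(x)$ on a smaller ball. There $g\circ u$ is analytic, and the first claim follows by induction.

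For the second claim, fix a point $x$ of the segment. One of the polynomials $P$ defining the graph of $g$ is such that $P(u(x),\cdot)$ is nonzero and vanishes at $g(u(x))$. Otherwise the graph would contain a vertical interval. Some $P$ works at uncountably many points, so $P(u,g\circ u)\equiv0$ on the segment by analyticity.

**(F2)** [1, 18] *Let $\mathbb L\supseteq\mathbb R$ be a field and $\Omega$ its space of Kähler differentials over $\mathbb R$. The differentials of a transcendence basis form a basis of $\Omega$. An $\mathbb R$-derivation $a\mapsto a'$ of $\mathbb L$ induces an additive map on $\Omega$ with*
$$\mathcal L(a\,\mathrm db)=a'\,\mathrm db+a\,\mathrm d(b').$$
*If the real numbers $\gamma_i$ are linearly independent over $\mathbb Q$ and $\sum_i\gamma_i\,\mathrm da_i/a_i=\mathrm db$, then $b$ and all the $a_i$ are algebraic over $\mathbb R$.*

## 4. Unknown noise and loss robustness

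We assume that the data come from a model $(h^*,T^*)$. The clean label has conditional law $p^*(x)$, and the observed label $\tilde y$ has conditional law $q^*(x)=T^*(x)^\top p^*(x)$. For a strictly proper loss $\ell$, the forward-corrected risk is
$$R(h,T)=\mathbb E\,\ell\big(\tilde y,\;T(x)^\top\operatorname{softmax}(h(x))\big).$$
We assume that $R^*=R(h^*,T^*)$ is finite, as it is for cross-entropy and square loss. By strict properness and continuity,
$$(h,T)\text{ minimizes }R\iff q=q^*\text{ on }\mathcal X. \tag{1}$$

### 4.1. The softmax as a rational function

We study the equation $q=q^*$ along a segment with parameter $s$. Let $\mathbb F$ be the field of real meromorphic functions on the parameter interval that are algebraic over $\mathbb R(s)$. By (F1), the entries of $T$ lie in $\mathbb F$ on a suitable segment. The first lemma shows that the exponentiated logits behave as monomials over this field.

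**Lemma 1.** *Let $f_1,\dots,f_k$ be log-free functions on an open interval, with all gates analytic. There are functions $z_1,\dots,z_l$, algebraically independent over $\mathbb F$, such that*
$$e^{f_i}=a_iz^{\alpha_i},\qquad a_i\in(0,\infty),\quad\alpha_i\in\mathbb Z^l .$$

**Proof.** Join the circuits and append the gates $e^{f_i}$. Before each integral gate $g=\int_0^ue^{-v^2}dv$, insert gates computing $\theta=e^{-u^2}$. The field $\mathbb L$ generated by $\mathbb R(s)$ and all gates is closed under differentiation. Its elements that are algebraic over $\mathbb R$ are constants.

Call a gate *new* if it is transcendental over the field generated by $\mathbb R(s)$ and the earlier gates. Then $s$ and the new gates form a transcendence basis of $\mathbb L$. By (F1), each new gate is an exponential $e^{u_i}$ or an integral gate $g_j$.

Whenever $f,e^f\in\mathbb L$, and for each integral gate $g$ with input $u$, put
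$$\omega_f=\frac{\mathrm de^f}{e^f}-\mathrm df,\qquad \eta_g=\mathrm dg-\theta\,\mathrm du-g\,\omega_{-u^2}.$$
Both forms are killed by the linear functional $\mathrm da\mapsto a'$. We also have $\mathcal L\omega_f=0$. Using $g'=\theta u'$ and $\theta'=-2uu'\theta$, we get
$$\mathcal L\eta_g=u'\,\mathrm d\theta+2uu'\theta\,\mathrm du-\theta u'\,\omega_{-u^2}=0 .$$

The forms $\mathrm ds,\ \omega_{u_i},\ \eta_{g_j}$ are a basis of $\Omega$, because they are triangular in the differentials of the transcendence basis. Fix $f\in\{f_1,\dots,f_k\}$ and expand $\omega_f$ in this basis. The functional above shows that the coefficient of $\mathrm ds$ is zero. Applying $\mathcal L$ shows that the other coefficients have derivative zero. Thus
$$\omega_f=\sum_i\lambda_i\omega_{u_i}+\sum_j\mu_j\eta_{g_j},\qquad\lambda_i,\mu_j\in\mathbb R. \tag{2}$$

We claim that every $\mu_j$ is zero. If not, let $g$ be the last integral gate with a nonzero coefficient, and let $u$ be its input. Let $V$ be the span of $\mathrm ds$ and the differentials of the gates before $g$. The forms $\omega$ are closed, and
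$$\mathrm d\eta_g=-\mathrm d\theta\wedge\mathrm du-\mathrm dg\wedge\omega_{-u^2}.$$
The exterior derivative of (2) therefore gives $\mathrm dg\wedge\omega_{-u^2}\in\bigwedge^2V$. Since $\mathrm dg\notin V$ and $\omega_{-u^2}\in V$, it follows that $\omega_{-u^2}=0$. By (F2), $u$ is constant. Then $g$ is constant, contradicting that it is new.

Choose a $\mathbb Q$-basis $\gamma_1=1,\gamma_2,\dots$ of the span of $1$ and the $\lambda_i$. Write $\lambda_i=\sum_br_{ib}\gamma_b$, and let $N$ be a common denominator of the $r_{ib}$. Then (2) becomes $\sum_b\gamma_b\omega_{v_b}=0$, where
$$v_1=N\Big(f-\sum_ir_{i1}u_i\Big),\qquad v_b=-N\sum_ir_{ib}u_i\quad(b\ge2).$$
Each $e^{v_b}$ lies in $\mathbb L$, so $v_1$ is constant by (F2).

Hence each of $f_1,\dots,f_k$ is a constant plus a rational combination of the $u_i$. Take $z_i=e^{u_i/N}$, with $N$ now a common denominator for all these combinations. The $z_i$ are algebraically independent over $\mathbb R(s)$, and therefore over $\mathbb F$. ∎

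The second lemma is pure algebra. A *term* is a nonzero element of $\mathbb F$ times a Laurent monomial. The ring $\mathbb F[z_1^{\pm1},\dots,z_l^{\pm1}]$ has unique factorization, and its units are the terms.

**Lemma 2.** *Let $t,\bar t$ be vectors of $c$ terms with nonzero sums $Z,\bar Z$. Let $A,\bar A\in\mathbb F^{c\times m}$ satisfy*
$$A^\top t/Z=\bar A^\top\bar t/\bar Z .$$
*Assume one of the following:*

*(a) the exponents $\alpha_1,\dots,\alpha_c$ of $t$ are distinct, and $A$ has rank $c$;*

*(b) $c\ge3$, these exponents are affinely independent, and the rows of $A$ are not all equal.*

*Then $\bar t/\bar Z=\Pi t/Z$ and $\bar A=\Pi A$ for some $\Pi$.*

**Proof.** It suffices to show that $G=\bar Z/Z$ is a term. In that case $\bar Z=GZ$ has $c$ distinct monomials, so $\bar t=G\,\Pi t$ for some $\Pi$. Linear independence of the $t_i$ then gives $\bar A=\Pi A$. We order exponents lexicographically.

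(a) Since $A^\top$ has a left inverse, every $Gt_i$ is an $\mathbb F$-linear combination of $\bar t_1,\dots,\bar t_c$. So $G$ is a Laurent polynomial, and the $Gt_i$ together contain at most $c$ exponents. If $G$ had two exponents $\beta<\beta'$, they would contain the $c$ exponents $\beta'+\alpha_i$ and the smaller exponent $\beta+\min_i\alpha_i$. Thus $G$ is a term.

(b) We first show that a sum of $c\ge3$ terms with affinely independent exponents is irreducible. Up to a unit, it is $1+\sum_{i<c}a_iz^{\beta_i}$ with linearly independent $\beta_i$. Complete these to a basis $\beta_1,\dots,\beta_l$ of $\mathbb Q^l$, and choose $N$ such that the lattice generated by the $\beta_i/N$ contains $\mathbb Z^l$.

This embeds our ring in the Laurent ring in the variables $y_i=z^{\beta_i/N}$, and non-units remain non-units. The sum becomes
$$a_1y_1^N+U,\qquad U=1+\sum_{1<i<c}a_iy_i^N .$$
The polynomial $U$ is non-constant. It is square-free, because a repeated factor would divide $\partial U/\partial y_2=Na_2y_2^{N-1}$, while $y_2\nmid U$. Eisenstein's criterion in $y_1$ gives irreducibility, which persists when the variables are inverted.

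Now choose a column $j$ of $A$ whose entries are not all equal, and put $P=\sum_iA_{ij}t_i\neq0$. If $Z$ divided $P$, the largest exponent of the quotient would be at most $0$ and the smallest at least $0$. The quotient would lie in $\mathbb F$, contrary to the choice of $j$.

By hypothesis $Z$ divides $P\bar Z$. Since $Z$ is prime, it divides $\bar Z$. The Newton polytope of a product is the Minkowski sum of those of its factors, so that of $\bar Z$ has dimension at least $c-1$. Hence $\bar Z$ has exactly $c$ affinely independent exponents and is irreducible too. It follows that $G$ is a unit. ∎

### 4.2. Forward correction with a learned matrix

We say that $(h^*,T^*)$ is *recovered* if the minimizers of $R$ over all models are exactly the pairs satisfying
$$p=\Pi p^*\quad\text{and}\quad T=\Pi T^*\qquad\text{on }\mathcal X$$
for some $\Pi$ independent of $x$. No bound is placed on the size or the weights of the competing models.

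We call $h^*$ *non-resonant* if no function $k^\top h^*$, with $k\in\mathbb Z^c\setminus\{0\}$ and $\sum_ik_i=0$, is constant on a ball.

**Theorem 1.** *Let $\mathcal X$ be the closure of a connected open set.*

*(a) Suppose $T^*(x)$ has rank $c$ for every $x$. Then $(h^*,T^*)$ is recovered if and only if no difference $h_i^*-h_j^*$, $i\ne j$, is constant on a ball.*

*(b) Suppose $T^*(x)$ has pairwise distinct rows for every $x$, and $h^*$ is non-resonant. Then $(h^*,T^*)$ is recovered.*

*(c) If a feature map $\phi$ is constant on no ball, then $W\phi+b$ is non-resonant for Lebesgue-almost every $W$ and every $b$.*

**Proof.** We begin with sufficiency in (a) and with (b). Two distinct stochastic rows are linearly independent, so for $c=2$ part (b) follows from (a). In (b) we may therefore assume $c\ge3$.

Let $(h,T)$ be a minimizer, so that $q=q^*$ by (1). Take any ball. By (F1), it contains a ball on which $T$, $T^*$ and all gates of $h$ and $h^*$ are analytic.

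The hypothesis lists countably many functions $k^\top h^*$, each analytic and non-constant on this ball. For almost every pair of points, each of these functions takes different values at the two points. Restrict everything to the segment joining such a pair.

Lemma 1 expresses $t_i=e^{h_i^*}$ and $\bar t_i=e^{h_i}$ as terms over $\mathbb F$. An integer relation $\sum_ik_i\alpha_i=0$ among the exponents of $t$ would make $k^\top h^*$ constant on the segment. So the exponents are distinct in case (a) and affinely independent in case (b).

Lemma 2 now applies with $A=T^*$ and $\bar A=T$. It shows that the ball meets one of the closed sets
$$C_\Pi=\{x\in\mathcal X:\ p(x)=\Pi p^*(x),\ T(x)=\Pi T^*(x)\}.$$
The union of these finitely many sets is closed and dense, so it equals $\mathcal X$. The sets are disjoint because the rows of $T^*(x)$ are distinct. Since $\mathcal X$ is connected, one of them is all of $\mathcal X$. Conversely, every relabeling of the truth is a minimizer by (1).

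For necessity in (a), suppose that $h_1^*-h_2^*$ is constant on a ball. Then $p_1^*/(p_1^*+p_2^*)$ equals a constant $\beta$ there. Let $\rho:\mathcal X\to[0,1]$ be a nonzero continuous semi-algebraic function supported in a smaller ball. Replace rows $i=1,2$ of $T^*$ by
$$(1-\rho)\,T^*_{i\cdot}+\rho\,\big(\beta T^*_{1\cdot}+(1-\beta)T^*_{2\cdot}\big).$$
This leaves $q^*$ unchanged. The new matrix equals $T^*$ exactly where $\rho=0$, so it is not a relabeling of $T^*$.

For (c), take a countable base of balls and choose points $x,x'$ in each with $\phi(x)\ne\phi(x')$. A resonant $W$ lies in one of the countably many hyperplanes $k^\top W(\phi(x)-\phi(x'))=0$. ∎

The null set in (c) does not depend on the noise. The permutation cannot be determined from noisy data, but a naming convention removes it. For $m=c$, it suffices to know that each row of $T^*$ has its strict maximum on the diagonal at one input. If $T^*$ is known, then $\Pi=I$, and (b) extends Theorem 2 of [15] to singular matrices.

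Under the noise model of [15], much less is required of the inputs.

**Corollary 1.** *Let $T^*$ be constant of rank $c$. Suppose that $\mathcal X$, otherwise arbitrary, contains a log-free curve $\gamma$ such that no $(h_i^*-h_j^*)\circ\gamma$, $i\neq j$, is constant on an interval. Then every minimizer of $R$ with constant $T$ is a relabeling of $(p^*,T^*)$.*

**Proof.** Apply (F1) and Lemmas 1 and 2(a) to $h^*\circ\gamma$ and $h\circ\gamma$ to get $T=\Pi T^*$. Since $T^\top$ is injective, (1) gives $p=\Pi p^*$ on all of $\mathcal X$. ∎

One arc, however short, thus replaces the $c$ anchor points of [15]. The posterior may be arbitrarily close to uniform everywhere.

### 4.3. Linear regret transfer via ReLU

From now on, $\mathcal X=[0,1]^d$ and $x$ has a density bounded below by a positive constant. We measure the error of a model by
$$\operatorname{err}(h,T)=\min_\Pi\Big\{\mathbb E\|p-\Pi p^*\|^2+\sup_x\|T-\Pi T^*\|^2\Big\}.$$

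Let $\mathcal T_{r,\sigma}$ be the set of $c\times c$ matrices with polynomial entries of degree at most $r$ that are row-stochastic and have least singular value at least $\sigma>0$ throughout $\mathcal X$. This set is compact. Class-conditional noise is the case $r=0$.

We say that $h$ *has $K$ pieces* if every segment in $\mathcal X$ splits into at most $K$ intervals on which $h$ is affine. A ReLU network with hidden widths $d_1,\dots,d_L$ has $\prod_i(d_i+1)$ pieces, whatever its weights.

**Theorem 2.** *Let $T^*\in\mathcal T_{r,\sigma}$. Suppose that on some ball $h^*$ is affine and its coordinates have pairwise distinct gradients. There is a constant $C$, depending only on the data model, $r$ and $\sigma$, such that for every $K$, every $h$ with $K$ pieces and every $T\in\mathcal T_{r,\sigma}$,*
$$\operatorname{err}(h,T)\le CK^4\,\mathbb E\|q-q^*\|^2 .$$
*For cross-entropy and square loss, it follows that $\operatorname{err}(h,T)\le2CK^4\,(R(h,T)-R^*)$.*

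**Proof.** The last claim follows from Pinsker's inequality for cross-entropy and is immediate for square loss. For the first, put
$$\varepsilon^2=\mathbb E\|q-q^*\|^2,\qquad\Delta=\min_\Pi\sup_x\|T-\Pi T^*\|,\qquad g=T^{-\top}q^*.$$
The coordinates of $g$ sum to one. We have $\|p-g\|\le\|q-q^*\|/\sigma$, and $\|g-\Pi p^*\|\le\Delta/\sigma$ for the minimizing $\Pi$. It is therefore enough to prove $\Delta\le CK^2\varepsilon$. The constant $C$ may change from line to line.

Choose a closed ball $Q$ inside the given ball, and a unit vector $v$ along which the $h_i^*$ have distinct slopes. Number the classes so that these slopes increase. Primes denote derivatives along $v$, and $L^2$ norms use Lebesgue measure. For a vector function $f$, define
$$B_\delta[f]_{ij}(x)=f_i(x-\delta v)f_i(x+\delta v)f_j(x)^2-f_j(x-\delta v)f_j(x+\delta v)f_i(x)^2 .$$
If $h$ is affine on $[x-\delta v,x+\delta v]$, then $B_\delta[p](x)=0$.

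For $x\in Q$ and small $\delta$, the function $B_\delta[g]$ is analytic in $(T,x,\delta)$, even in $\delta$, and zero at $\delta=0$. Hence $\delta^{-2}B_\delta[g]$ extends analytically to $\delta=0$. Call its value there $\Xi_T$. Wherever $g_ig_j\ne0$,
$$(\Xi_T)_{ij}=g_i^2g_j^2\,\big(\log|g_i/g_j|\big)'' .$$
Also, $B_\delta[g]$ vanishes when $T=\Pi T^*$. Smoothness and compactness give, uniformly on $Q$,
$$\|\Xi_T\|\le C\Delta,\qquad\|\delta^{-2}B_\delta[g]-\Xi_T\|\le C\delta\Delta. \tag{3}$$

*Step 1: $\Xi_T\equiv0$ on $Q$ only if $T=\Pi T^*$ for some $\Pi$.* Fix a chord of $Q$ in direction $v$. On it, the $p_i^*$ are linearly independent over $\mathbb F$ by Lemma 1. So no coordinate of $g=T^{-\top}T^{*\top}p^*$ vanishes identically.

On a subinterval where no coordinate vanishes, $\Xi_T=0$ gives $g_i/g_1=\pm e^{f_i}$ with $f_i$ affine. Apply Lemmas 1 and 2(a) with $\bar t_i=\pm e^{f_i}$ and $\bar Z=1/g_1$. We get $T=\Pi T^*$ on the subinterval, and hence on the chord. The interior of $Q$ is thus covered by the finitely many algebraic sets $\{T=\Pi T^*\}$. One of them has positive measure and is therefore all of $\mathbb R^d$.

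*Step 2: the differential of $T\mapsto\Xi_T$ at $T^*$ is injective.* Perturb $T^*$ in the direction of a polynomial matrix $E$ with zero row sums. The derivative of $g$ is $Mp^*$, where $M=-(T^*)^{-\top}E^\top$ has rational entries and zero column sums. The derivative of $(\Xi_T)_{ij}$ is
$$(p_i^*p_j^*)^2\,(\psi_i-\psi_j)'',\qquad\psi_i=\sum_kM_{ik}\,e^{h_k^*-h_i^*}.$$

Suppose this vanishes for all $i,j$. Then each $\psi_i-\psi_j$ is affine on every chord in direction $v$. Recall that exponentials with distinct rates are linearly independent over rational functions. The off-diagonal terms of $\psi_1$ have distinct positive rates, and those of $\psi_c$ have negative rates. Considering $\psi_1-\psi_c$ gives $M_{1k}=0$ for $k\ne1$.

Every $\psi_i$ is then rational on the chord, so $M_{ik}=0$ for $k\ne i$. A diagonal matrix with zero column sums is zero. Hence $E=0$.

By symmetry, Step 2 holds at every $\Pi T^*$. Use it near these finitely many points, and use Step 1 with compactness elsewhere. We obtain $\kappa>0$ such that
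$$\|\Xi_T\|_{L^2(Q)}\ge\kappa\Delta\qquad\text{for all }T\in\mathcal T_{r,\sigma}. \tag{4}$$

*Step 3: comparison with the network.* Set $\delta=a/K$ for a small constant $a$. Let $Q_0$ be the set of $x\in Q$ for which $h$ is affine on $[x-\delta v,x+\delta v]$. Each line has fewer than $K$ breakpoints in $\mathcal X$, so $Q\setminus Q_0$ has volume at most $Ca$. By (3) and (4),
$$\delta^{-2}\|B_\delta[g]\|_{L^2(Q_0)}\ge(\kappa-C\sqrt a-Ca)\,\Delta\ge\kappa\Delta/2$$
for a sufficiently small $a$ that does not depend on $K$.

On $Q_0$ we have $B_\delta[p]=0$. Moreover, $B_\delta[f](x)$ is a fixed polynomial in three values of $f$, and $p$ and $g$ are uniformly bounded. Therefore
$$\|B_\delta[g]\|_{L^2(Q_0)}\le C\|g-p\|_{L^2(\mathcal X)}\le C\varepsilon .$$
The two displays give $\Delta\le CK^2\varepsilon$. ∎

The bound also tolerates a misspecified model. If the actual noisy posterior and the fitted one are both within $\varepsilon$ of $q^*$ in $L^2$, the fitted matrix is within $O(K^2\varepsilon)$ of a relabeling of $T^*$.

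### 4.4. The complete algorithm

An *architecture* is a family of models $(h_\theta,T_\theta)$ indexed by a compact semi-algebraic set $\Theta$. We require $h$ to be log-free and $T$ semi-algebraic as functions of $(\theta,x)$. We also require $T$ and all gates of $h$ to be Lipschitz on $\Theta\times\mathcal X$.

Fix any list of architectures $\mathcal M_1,\mathcal M_2,\dots$, for instance with increasing sizes and weight bounds. By the Lipschitz condition, there are integers $k_S\ge S$ with the following property. For all $n\ge2$, the set of functions $q$ arising from $\mathcal M_S$ has a $1/n$-net of size at most $n^{k_S}$ in the entrywise supremum norm.

> **Algorithm 1: Penalized joint forward correction**
>
> **Input:** an i.i.d. noisy sample $(x_i,\tilde y_i)_{i\le n}$.
>
> Minimize, over $S\ge1$ and $(h,T)\in\mathcal M_S$,
> $$-\sum_{i=1}^n\log\big(T(x_i)^\top\operatorname{softmax}(h(x_i))\big)_{\tilde y_i}+7k_S\log n .$$
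>
> **Output:** a minimizer $(\hat h,\hat T)$.

**Theorem 3.** *Suppose that $(h^*,T^*)$ belongs to some $\mathcal M_{S^*}$. For every $n\ge2$, the following hold with probability at least $1-1/n$. The constants depend on the data model and the list, but not on $n$.*

*(a) If $(h^*,T^*)$ is recovered, as under the conditions of Theorem 1, then $\operatorname{err}(\hat h,\hat T)\le C(\log n/n)^\alpha$ for some $\alpha>0$.*

*(b) Suppose that each $\mathcal M_S$ consists of ReLU networks of bounded size and of matrices in some $\mathcal T_{r_S,\sigma_S}$. If $h^*$ satisfies the hypothesis of Theorem 2, then $\operatorname{err}(\hat h,\hat T)\le C\log n/n$.*

**Proof.** The first part is the usual penalized likelihood argument [3, 21]. For each element $q_0$ of the net of $\mathcal M_S$, put $u=q_0+\mathbf 1/n$ and $H(u)=\mathbb E\|\sqrt u-\sqrt{q^*}\|^2$. Then
$$\mathbb E\sqrt{u_{\tilde y}(x)/q^*_{\tilde y}(x)}=1+\frac m{2n}-\frac{H(u)}2 .$$
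By Markov's inequality, except with probability $n^{-3k_S}$,
$$\sum_i\log\frac{u_{\tilde y_i}(x_i)}{q^*_{\tilde y_i}(x_i)}\le m-nH(u)+6k_S\log n. \tag{5}$$
The total failure probability is at most $\sum_Sn^{-2S}\le1/n$.

Let $\hat S$ be the selected index. Choose one of its functions $u$ with $0\le u-\hat q\le2/n$ entrywise. The output has objective value no larger than that of the truth, so the left side of (5) is at least $7(k_{\hat S}-k_{S^*})\log n$. Hence
$$nH(u)+k_{\hat S}\log n\le m+7k_{S^*}\log n .$$
Since $\|u-q^*\|\le3\|\sqrt u-\sqrt{q^*}\|$, we conclude that
$$\hat S\le7k_{S^*}+2m,\qquad\mathbb E\|\hat q-q^*\|^2\le C\log n/n. \tag{6}$$
Only finitely many architectures can thus be selected. In case (b) they admit common values of $K$, $r$ and $\sigma$, and Theorem 2 finishes the proof.

For (a), fix one of these architectures and define
$$F(\theta)=\sup_x\|q_\theta-q^*\|,\qquad G(\theta)=\min_\Pi\sup_x\big(\|p_\theta-\Pi p^*\|+\|T_\theta-\Pi T^*\|\big).$$
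All gates have bounded arguments. So $F$ and $G$ are continuous functions definable with restricted analytic functions, that is, they are globally subanalytic. By recovery, $F(\theta)=0$ implies $G(\theta)=0$. For two such functions on a compact set, the Łojasiewicz inequality [6] gives $G\le CF^\beta$ for some $\beta>0$.

Finally, $q_\theta-q^*$ is uniformly Lipschitz in $x$. Its norm therefore stays above $F(\theta)/2$ on a set of probability at least $F(\theta)^d/C$, which gives $F(\theta)^{d+2}\le C\,\mathbb E\|q_\theta-q^*\|^2$. Combine this with $\operatorname{err}\le2G^2$ and (6). ∎

## 5. Examples

### 5.1. The hypotheses of Theorem 1

*Logarithms.* Let $c=m=2$, let $T^*$ be constant with positive entries, and put $w=h_1^*-h_2^*$. Then
$$\log\frac{q_1^*}{q_2^*}=\log(T^*_{11}e^w+T^*_{21})-\log(T^*_{12}e^w+T^*_{22}).$$
Two softplus units compute this function. A network that may use them fits the noisy labels exactly with $T=I$, so recovery fails.

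*Exponentials in the noise model.* If $T$ were allowed to be log-free, the choice $T(x)=\mathbf 1q^*(x)^\top$ would make every $h$ a minimizer.

*Equal rows.* Let $h^*$ be non-resonant. Suppose that rows $1$ and $2$ of $T^*$ coincide and that $h_1^*-h_2^*$ changes sign. Replacing these two logits by their maximum and minimum gives a minimizer that is not a relabeling. So, for non-resonant logits that cross pairwise, a model with constant $T^*$ is recovered exactly when the rows of $T^*$ are distinct.

*Resonance.* Let $c=3$, $m=2$ and $a>0$. Take $e^{h(x)}=(1,\,(1+a)e^x,\,ae^{2x})$, and let the first column of $T$ be $(0,\,1/(1+a),\,1)^\top$. The rows are distinct, and so are the slopes of the logits. Nevertheless $q_1=e^x/(1+e^x)$ for every $a$. Here $h_1-2h_2+h_3$ is constant.

### 5.2. Optimality of the rates

Let $x$ be uniform on $[0,1]$, and let $h^*(x)=(x,0)$. For $0\le\tau\le1/4$, let $T_\tau$ flip each label with probability $1/4-\tau$, and set $T^*=T_0$. The posterior that produces $q^*$ through $T_\tau$ has log-odds
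$$f_\tau=\log\frac{p_1^*+2\tau}{p_2^*+2\tau}.$$
This is smooth in $(\tau,x)$ and $f_0(x)=x$, so $|f_\tau''|\le C\tau$.

Interpolate $f_\tau$ linearly on $K$ equal intervals. The result is a ReLU network $h$ with $K$ pieces, and the model $(h,T_\tau)$ satisfies
$$\sup_x\|q-q^*\|\le C\tau/K^2,\qquad\operatorname{err}(h,T_\tau)\ge\tau^2 .$$
The factor $K^4$ in Theorem 2 is therefore optimal.

The obstruction applies to every estimator. The laws of $n$ examples from these two models have Kullback–Leibler divergence at most $Cn\tau^2/K^4$. Take $\tau$ to be a small constant times $\min\{1,K^2/\sqrt n\}$. By Le Cam's two-point argument, any estimator has error $\Omega(\min\{1,K^4/n\})$ with probability at least $1/4$ under one of the two models. In this local minimax sense, the order in $n$ in Theorem 3(b) is optimal up to the logarithm.

Theorem 2 does not extend to general log-free networks. The Taylor polynomial of $f_\tau$ of degree $k$ in $\tau$ is log-free. Using it in place of the interpolant gives $\sup_x\|q-q^*\|=O(\tau^{k+1})$, while the error remains at least $\tau^2$. No single regret transfer exponent holds for all log-free architectures.

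## 6. Discussion and Conclusion

When the clean posterior is a non-degenerate log-free network, forward correction does not need to be told the noise. The same objective determines the classifier and the matrix, even if the matrix is singular or varies with the input. For semi-algebraic noise, this answers the question of [15] on instance dependence.

The result has limits. It relies on the functional form of the posterior and on a continuum of inputs, whereas the known-matrix theorem of [15] needs neither. It concerns global minimizers and does not show that gradient descent finds them. The number of pieces can be exponential in the depth, so an unregularized deep network may imitate the noise very closely. This is the reason for the penalty in Algorithm 1. We report no experiments.

Two questions remain: the optimal rate for singular noise, and whether the estimator can be computed efficiently.
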